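# On the Optimal Rate of Linear Distributed Solvers of Ill-Conditioned Equations under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— A system $Ax=b$ is split by rows among $m$ agents on a connected undirected network whose links may delay and reorder messages. We consider linear time-invariant solvers whose gains are arbitrary functions of each agent's own Gram matrix, which covers the usual local preconditioners. We determine, on every network and up to a factor $O(\log^2 m)$, the best exponential rate per unit of delay that such a solver can guarantee for its state, uniformly in the size of the delays. If the local blocks have norm at most $1$ and $\sigma_{\min}(A)\ge1/\kappa$ with $\kappa\ge2$, this rate is $1/(\kappa\Lambda)$, where $\Lambda$ is the value of a cut-packing problem on the network. No solver in the class exceeds $2/(\kappa\Lambda)$. The nearly matching algorithm is tuned to the network and to $\kappa$, sends $O(\log^2m)$ vectors per message, and needs neither time stamps nor a delay bound. It also finds the exact least-squares solution of inconsistent systems.**

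## I. INTRODUCTION

Ill-conditioning calls for momentum, and momentum is easily destabilized by stale data. This paper determines how much acceleration survives when the staleness has no known bound, and how the answer depends on the network.

We seek the least-squares solution $x^*$ of

$$Ax=b,\qquad A\in\mathbb R^{N\times n},\quad n\ge2. \tag{1}$$

Each of $m\ge2$ agents holds a block of rows $(A^i,b^i)$. The agents are the nodes of an undirected graph $\mathbb G=(\mathbb V,\mathbb E)$. Each link has an integer length $d_{ij}=d_{ji}\ge1$ describing how slow it is relative to the others. Its actual delay varies arbitrarily below $d_{ij}\tau$, where the scale $\tau$ is unknown. When nothing is known about the links, take $d\equiv1$.

Our starting point is the work of Chakrabarti, Gupta and Chopra [1]. They precondition each agent's gradient flow locally and show convergence on consistent systems for all constant symmetric delays, without a rate. The projection-consensus method [2] was faster in their experiment, but its asynchronous analysis [3] assumes bounded delays.

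The classical theory of arbitrary delays rests on contraction in a maximum norm [4], [5]. Within that approach, [6] uses delay-free stepsizes and converges to an approximate minimizer, and [7] admits momentum under additional structural assumptions. The method of [8] is accelerated under a fixed delay, with parameters tuned to that delay. Optimal synchronous rates over networks are given in [9]. The randomized methods of [10] use the delay bounds of the individual links, and token methods are analyzed in [11]. To our knowledge, the best delay-independent rate on a given network was not known.

**TABLE I: Notations**

| Symbol | Meaning |
|---|---|
| $\mathcal N^i$ | neighbors of agent $i$ |
| $H^i$, $H$ | $(A^i)^TA^i$ and $\sum_iH^i$ |
| $\partial S$ | links with exactly one end in $S\subset\mathbb V$ |
| $\psi(S)$ | $\sqrt{\lvert S\rvert(m-\lvert S\rvert)/m}$ |
| $\lvert p\rvert$, $d(p)$ | number of steps and total length of a walk $p$ |
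| $\mathbf E$ | expectation |

### A. Summary of Contributions

The following assumptions are in force throughout.

*Assumption 1:* $\mathbb G$ is connected.

*Assumption 2:* $\|A^i\|\le1$ for all $i$, and $A$ has full column rank.

For $\kappa\ge2$, let $\mathcal A_\kappa$ be the set of such matrices with $H\succeq\kappa^{-2}I$.

***Definition 1:*** A *linear solver* is an iteration

$$z^i(t+1)=F^{ii}z^i(t)+\sum_{j\in\mathcal N^i}F^{ij}z^j(t-\tau^{ji}(t))+G^i(A^i)^Tb^i. \tag{2}$$

The state $z^i$ is any finite list of vectors in $\mathbb R^n$, the first being the estimate $x^i$. Each $n\times n$ block of $F^{ii},F^{ij},G^i$ equals $\varphi(H^i)$ for its own scalar function $\varphi$. These functions may depend on $\mathbb G$, $d$, $n$ and $\kappa$, but not on the data.

This allows local inverses, projections, momentum and auxiliary variables. It includes the Euler discretization of the flow in [1].

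***Definition 2:*** A solver *has rate* $r>0$ on $(A,b)$ if it has an equilibrium $z_*$ in which every estimate is $x^*$, and there is a constant $C$ such that

$$\|z(t)-z_*\|\le Ce^{-rt/\tau}\sup_{s\le0}\|z(s)-z_*\|,\qquad t\ge1, \tag{3}$$

for all integers $\tau\ge1$, all delays $0\le\tau^{ji}(t)<d_{ij}\tau$, and all initial histories. Let $r^*$ be the supremum of the rates that one linear solver has on all consistent systems with $A\in\mathcal A_\kappa$.

As in [4], [5], messages may arrive out of order. The network enters through the fractional cut packing

$$\Lambda=\max\Big\{\sum_{\emptyset\ne S\subsetneq\mathbb V}\chi_S\,\psi(S):\ \chi\ge0,\ \ \sum_{S:\,e\in\partial S}\chi_S\le d_e\ \ \forall e\in\mathbb E\Big\}. \tag{4}$$

***Theorem 1:*** There is an absolute constant $c>0$ such that, for every connected network, all link lengths and all $\kappa\ge2$,

$$\frac{c}{\kappa\Lambda\log^2m}\ \le\ r^*\ \le\ \frac{2}{\kappa\Lambda}.$$

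*Proof:* Combine Theorem 2, Theorem 3 and Lemma 3 below. ∎

The **main contributions** are these:

1) A limit on the rate of every linear solver on each individual network, whatever its local preconditioners and its number of vectors (Theorem 2).
2) An accelerated solver that reaches this limit within $O(\log^2m)$. It is exact, unlike [6], and needs no delay bound, unlike [3], [8], [10] (Theorem 3).
3) The optimal rate up to absolute constants on stars, complete graphs, rings and some other families (Section IV).
4) For consistent systems and $d\equiv1$, a proof that arbitrary delays cost projection-consensus at most a factor two in rate per unit of delay (Proposition 1).

## II. SHORTCOMINGS OF LINEAR SOLVERS

An adversary who controls the delays can make the contributions of different walks through the network add up without cancellation. The first lemma makes this exact.

Split the states into sub-vectors, called *registers*. In the error dynamics, regard each term $L\cdot(\text{register})$ in the update of a register as an arc to the register being read, labeled by $L$. The arc has length $d_{ij}$ if it joins agents $i\ne j$, and length $1$ if it stays within an agent. For a walk $p$ along arcs, let $L_p$ be the ordered product of its labels.

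***Lemma 1:*** Consider a linear solver with an equilibrium whose estimates equal $x^*$.

(a) If $\sum_pe^{rd(p)}\|L_p\|<\infty$, the solver has rate $r$. It then also converges from any bounded history under *total asynchrony*, that is, whenever $t-\tau^{ji}(t)\to\infty$ on all links.

(b) If the solver has rate $r$, then every $F^{ii}$ is Schur. Put $\bar F^{ij}=(I-F^{ii})^{-1}F^{ij}$, and $\bar F_p=\bar F^{i_0i_1}\cdots\bar F^{i_{k-1}i_k}$ for a walk $p=(i_0,\dots,i_k)$ in $\mathbb G$. Then for some $C'$ and all $l\ge1$,

$$\sum_{p:\,d(p)=l}\|\bar F_p\|\le C'e^{-rl}.$$

*Proof:* See Appendix A. ∎

The growth rate of such sums is a graph version of the 1-radius, whose relation to Minkowski sums is due to Protasov [12]. With scalar blocks, Lemma 1 is the mechanism behind the Chazan–Miranker theorem [4].

Consider first a consistent system, $d\equiv1$, and the iteration

$$x^i(t+1)-x^*=\frac{M^i}{|\mathcal N^i|}\sum_{j\in\mathcal N^i}\big(x^j(t-\tau^{ji}(t))-x^*\big). \tag{5}$$

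Here $M^i=\varphi_i(H^i)$, with $\varphi_i(0)=1$ and $0\le\varphi_i<1$ on $(0,1]$. The offset $(I-M^i)x^*$ is computable from $b^i$. If $M^i$ is the projector onto $\ker A^i$, then (5) is projection-consensus [2] without self-weights.

***Proposition 1:*** Let $e^{-\gamma}$ be the spectral radius of (5) without delays. Then $\gamma>0$. The iteration has every rate below $\gamma/2$ and no rate above $\gamma$, and it converges under total asynchrony. On every network, some $A\in\mathcal A_\kappa$ gives $\gamma\le5/(m\kappa^2)$.

*Proof:* See Appendix B. ∎

Letting the flow of [1] settle while the neighbors' values are held fixed also gives an update of the form (5). By Lemma 1(b), the bound $5/(m\kappa^2)$ therefore applies to its Euler discretization too. Other linear solvers can replace $\kappa^2$ by $\kappa$, but they cannot go further.

***Theorem 2:*** If a linear solver has rate $r$ on all consistent systems with $A\in\mathcal A_\kappa$, then $r\le2/(\kappa\Lambda)$.

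*Proof:* See Appendix C. ∎

In the hard instances, the agents on one side of a cut hold one equation, and the others hold a slightly rotated equation. The contribution of a walk is a polynomial in the rotation, and its degree is controlled by how often the walk crosses the cut. Counting degrees in this way is related to the polynomial method for finite sums in [13].

## III. PROPOSED ALGORITHM

Lemma 1(a) suggests a design principle. Take a randomized method in which one token walks through the network, and replace each random choice by the corresponding weighted average of messages. The result is deterministic, and its worst-case error under delays is controlled by the expected error of the token. The task is then to design a token that travels little.

Our token runs a damped oscillator with one gradient estimate for each sampling scale. It combines nested variance reduction [14], attraction toward stored points [15], [16], and Popov's extragradient step [17].

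Fix a spanning tree with root $o$. Let $s_v$ be the number of agents in the subtree of $v$, and let $d_v$ be the length of the link from $v$ to its parent. Put $J=\lceil\log_4m\rceil$ and, for $\ell=0,\dots,J$,

$$c_\ell=1+\sum_{v\ne o}d_v\min\{1,4^{-\ell}s_v\},\qquad \Gamma=\Big(\sum_{\ell=0}^J\sqrt{2^\ell c_\ell}\Big)^2. \tag{6}$$

Let $\pi$ be the probability vector proportional to $\sqrt{2^\ell/c_\ell}$, and set

$$\eta=\Big(8\sum_\ell 2^\ell/\pi_\ell\Big)^{-1},\qquad \alpha_\ell=8\eta\,2^\ell,\qquad \omega_v^\ell=1-(1-4^{-\ell})^{s_v}.$$

These choices give

$$\sum_\ell\alpha_\ell/\pi_\ell=1,\qquad \sum_\ell\pi_\ell c_\ell=8\eta\Gamma. \tag{7}$$

A *packet* is a list $(\xi,y_0,g_0,\dots,y_J,g_J,h)$ with $\xi,y_j,g_j\in\mathbb R^{2n}$ and $h\in\mathbb R^n$. It determines a point $y$ through the linear equation

$$y=\xi+\sum_j\alpha_j(y_j-y)-\eta g_J. \tag{8}$$

Write $x$ and $x_j$ for the first halves of $y$ and $y_j$. Put $y_{-1}=g_{-1}=0$ and $B_0(x,u)=(-u,u/\kappa)$. We use two kinds of affine maps on packets.

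- The local map $\Psi_v^\ell$ changes only $h$. It adds $(A^v)^T(A^vx-b^v)$ if $\ell=0$, and $4^\ell H^v(x-x_{\ell-1})$ if $\ell\ge1$.
- The root map $\Phi^\ell$ computes $g=g_{\ell-1}+B_0(y-y_{\ell-1})+(0,h)$. It then sets $\xi\leftarrow y-\eta(g-g_J)$, sets $(y_j,g_j)\leftarrow(y,g)$ for all $j\ge\ell$, and sets $h\leftarrow0$.

For each level $\ell$, agent $v\ne o$ receives a packet $D_v^\ell$ from its parent and returns a packet $U_v^\ell$. The root stores one packet $X$, whose entry $h$ is identically zero.

---

**Algorithm 1** (one update of agent $v$, using whichever messages it currently holds)

1. **for** $\ell=0,\dots,J$ **do**
2. &emsp; $D\leftarrow D_v^\ell$ (at the root, $D\leftarrow X$)
3. &emsp; $Y^\ell\leftarrow(1-4^{-\ell})D+4^{-\ell}\Psi_v^\ell(D)$
4. &emsp; **for** each child $u$, in a fixed order, **do**
5. &emsp;&emsp; send $D_u^\ell=Y^\ell$ to $u$
6. &emsp;&emsp; $Y^\ell\leftarrow(1-\omega_u^\ell)Y^\ell+\omega_u^\ell U_u^\ell$
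7. &emsp; **if** $v\ne o$, send $U_v^\ell=\big(Y^\ell-(1-\omega_v^\ell)D\big)/\omega_v^\ell$ to the parent
8. set $x^v$ to the vector $x$ determined by the level-$0$ packet $D$
9. **if** $v=o$, set $X\leftarrow\sum_\ell\pi_\ell\Phi^\ell(Y^\ell)$

---

No agent waits for a reply. All gains are affine in $H^v$, so this is a linear solver. Each message contains $(J+1)(4J+7)$ vectors of $\mathbb R^n$.

### A. Convergence Analysis

Randomness is used only in the analysis. Draw a level $\ell$ from $\pi$, and then a set $R$ containing each agent independently with probability $4^{-\ell}$. Let $\Theta$ be the linear part of $\Phi^\ell\prod_{v\in R}\Psi_v^\ell$, acting on packets with $h=0$. The maps $\Psi_v^\ell$ commute, so their order is irrelevant. Put

$$\mu=\frac{\min\{1,\kappa^2\lambda_{\min}(H)\}}{4\kappa}.$$

***Lemma 2:*** There is a positive definite quadratic form $V$ such that $\mathbf EV(\Theta X)\le(1-\eta\mu/2)V(X)$ for all $X$.

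*Proof:* See Appendix D. ∎

***Theorem 3:*** For every spanning tree and every $b$, consistent or not, Algorithm 1 has rate $\mu/(128\Gamma)$ and converges to $x^*$ under total asynchrony. For $A\in\mathcal A_\kappa$, this rate is $1/(512\kappa\Gamma)$, and the constant in (3) is polynomial in $m$, $n$, $\kappa$ and $\max_ed_e$.

*Proof:* See Appendix E. ∎

***Lemma 3:*** Every connected network has a rooted spanning tree with $\Gamma=O(\Lambda\log^2m)$.

*Proof:* See Appendix F. ∎

***Remark 1:*** A wrong guess of $\kappa$ or of the lengths affects the rate but never convergence. For a consistent system, agent $i$ may first replace $(A^i,b^i)$ by $((A^i)^+A^i,(A^i)^+b^i)$. This preconditioning turns $H^i$ into a projector and can only increase $\lambda_{\min}(H)$. It does nothing on the instances used for Theorem 2, where each $H^i$ is already a projector.

## IV. NETWORK EXAMPLES

The following rates are derived from Theorems 2 and 3. No simulations are used.

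Giving each singleton weight $1/2$ in (4) shows that $\Lambda\ge m/(2\sqrt2)$ on every network. If $d\equiv1$ and the diameter is $\Delta$, a breadth-first tree has $\sum_{v\ne o}s_v\le m\Delta$. Hence $c_\ell\le1+m\min\{1,4^{-\ell}\Delta\}$, and summing geometric series gives $\Gamma=O(m\sqrt\Delta)$.

**TABLE II: Optimal rate, up to absolute constants ($d\equiv1$ unless stated)**

| Network | Sets used to bound $\Lambda$ from below | $1/r^*$ |
|---|---|---|
| star or complete graph | singletons | $m\kappa$ |
| ring | arcs of $\lfloor m/2\rfloor$ nodes, weight $1/2$ | $m^{3/2}\kappa$ |
| two or more paths of $k$ links joined at a hub | subtrees, weight $1$ | $m\sqrt k\,\kappa$ |
| two equal cliques joined by one link of length $k$ | singletons; one clique, weight $k$ | $(m+k\sqrt m)\kappa$ |

For the last row, root the tree at an end of the long link and make all agents other than its two ends leaves. Then $c_\ell\le1+k+m4^{-\ell}$, so $\Gamma=O(m+k\sqrt m)$. Thus this link can be $\sqrt m$ times slower than the others at only a constant-factor cost.

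On a square grid, $|\partial S|=\Omega(\psi(S))$ for every $S$, so $\Lambda$ is of order $m$. Up to logarithms, the grid is as fast as the complete graph.

For comparison, passing a heavy-ball iteration around a fixed tour of the network is also immune to delays, but it guarantees only a rate of order $1/(m^{3/2}\kappa)$. Synchronous heavy-ball on the complete graph has a rate of order $1/(\sqrt m\,\kappa)$ per round. On that graph, a linear solver therefore loses a factor of order $\sqrt m$ by tolerating arbitrary delays.

## V. DISCUSSION

For linear solvers, ill-conditioning and arbitrary delays together cost a time of about $\tau\kappa\Lambda$ per digit of accuracy. Local preconditioning can help on particular data, but it cannot improve this worst case. Compared with consensus iterations of the form (5), Algorithm 1 replaces $\kappa^2$ by $\kappa$.

Theorem 2 concerns the whole state of a solver of the form (2), with a constant independent of $\tau$, and its proof uses message reordering. It does not cover protocols that use time stamps to restore synchrony, or methods designed only for constant delays. Algorithm 1 needs a precomputed tree, and its constants have not been optimized. Removing the factor $\log^2m$ in Theorem 1 remains open.

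## APPENDIX

### A. Proof of Lemma 1

Subtract the equilibrium, so that $z$ denotes the error.

(a) Expand a register at time $t$ backward until every branch reaches a time $s\le0$. This gives a sum of matrices $L_p$ applied to initial values, in which each walk occurs at most once. An arc of length $d$ goes back at most $d\tau$ time steps, so every walk that occurs has $d(p)\ge t/\tau$. This proves (3).

Under total asynchrony, the fewest steps in any occurring walk tends to infinity with $t$. The error is then bounded by a vanishing tail of a convergent series.

(b) Suppose that $u^*F^{ii}=\lambda u^*$ with $u\ne0$ and $|\lambda|\ge1$. By linearity we may use complex histories. If $u^*F^{ij}=0$ for all neighbors $j$, then $u^*z^i(t)=\lambda^tu^*z^i(0)$ does not decay, contradicting (3).

Otherwise, choose $j$ and $v$ with $u^*F^{ij}v\ne0$. Set all delays to $\tau-1$. Take $z^j(t-\tau+1)=(\lambda/|\lambda|)^tv$ for $0\le t<\tau$, and let all other history be zero. Then $|u^*z^i(\tau)|\ge\tau|u^*F^{ij}v|$, contradicting (3) for large $\tau$. So $F^{ii}$ is Schur.

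Now fix $i$ and $l$. Let $\mathcal P$ consist of the walks from $i$ whose length first reaches or exceeds $l$ at their last step. Choose any vectors $v_p$ with $\|v_p\|\le1$ for $p\in\mathcal P$. For a proper prefix $q$ ending at agent $j$, define recursively

$$v_q=\sum_{j'\in\mathcal N^j}\bar F^{jj'}v_{(q,j')}.$$

The trivial walk then has $v_{(i)}=\sum_{p\in\mathcal P}\bar F_pv_p$. We construct delays that produce this vector.

Let $Q$ be the number of prefixes, including the walks in $\mathcal P$, and let $w>Q$ be an integer. Give each prefix $q$ the stage $s(q)=\max\{l-d(q),0\}$. Give it also its own slot of $w$ consecutive times in the window $(s(q)w^2-Qw,\ s(q)w^2]$, with all slots disjoint.

- For $p\in\mathcal P$, set the history of its last agent to $v_p$ during its slot. Set all other history to zero.
- During the slot of a proper prefix $q$ ending at $j$, let $j$ read from each neighbor $j'$ the state that $j'$ had at the end of the slot of $(q,j')$.
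- Set all remaining delays to zero.

Since $1\le s(q)-s((q,j'))\le d_{jj'}$, these delays are admissible for $\tau=w^2+Qw$.

By (3), all states are bounded independently of $w$. Each $F^{jj}$ is Schur, so induction on the stage shows that the state of the last agent of $q$ at the end of its slot tends to $v_q$ as $w\to\infty$. The slot of $(i)$ ends at a time $t$ with $t/\tau\to l$. Therefore

$$\Big\|\sum_{p\in\mathcal P}\bar F_pv_p\Big\|\le Ce^{-rl}.$$

For a coordinate vector $e$, align each $v_p$ with $\bar F_p^Te$. This gives $\sum_{p\in\mathcal P}\|\bar F_p^Te\|\le Ce^{-rl}$. Sum over $e$ and $i$, and note that $\mathcal P$ contains every walk from $i$ of length exactly $l$.

### B. Proof of Proposition 1

Let $W$ be the neighbor-averaging operator and $M=\mathrm{diag}(M^i)$. In the inner product weighted by degrees, $W$ is a self-adjoint contraction, so $e^{-\gamma}=\|M^{1/2}WM^{1/2}\|$.

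If this norm were $1$, some $v\ne0$ would satisfy $Mv=v$ and $Wv=\pm v$. Then $v^i=\pm v^j$ on every link and $v^i\in\ker A^i$ for every $i$, contradicting Assumption 2. So $\gamma>0$. Taking $\tau=1$ excludes rates above $\gamma$.

Let $i_0,i_1,\dots$ be simple random walk on $\mathbb G$, and put $\Pi_k=M^{i_0}\cdots M^{i_{k-1}}$. The sum in Lemma 1(a) equals $\sum_{i,k}e^{rk}\,\mathbf E_i\|\Pi_k\|$. The matrices $Q_k^i=\mathbf E_i[\Pi_k\Pi_k^T]$ satisfy $Q_{k+1}=\mathcal L\mathcal RWQ_k$, where $\mathcal L$ and $\mathcal R$ multiply the $i$th matrix by $M^i$ on the left and on the right.

In the degree-weighted Frobenius inner product, $\mathcal L$ and $\mathcal R$ are commuting positive semidefinite contractions. The spectral radius of $\mathcal L\mathcal RW$ is therefore

$$\|\mathcal R^{1/2}\mathcal L^{1/2}W\mathcal L^{1/2}\mathcal R^{1/2}\|\le\|\mathcal L^{1/2}W\mathcal L^{1/2}\|=e^{-\gamma}.$$

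Since $\mathbf E_i\|\Pi_k\|\le(\operatorname{tr}Q_k^i)^{1/2}$, the sum converges for every $r<\gamma/2$.

For the last claim, use the instance $(S,\theta)$ of Appendix C with $|S|=\lfloor m/2\rfloor$ and $\theta=\arcsin(1/(\kappa\psi(S)))$. Then $\sin^2\theta\le\min\{1/2,\,5/(m\kappa^2)\}$. Take unit vectors $v^i\in\ker A^i$ whose pairwise inner products are at least $\cos\theta$. Since $Mv=v$, the Rayleigh quotient of $v$ gives $e^{-\gamma}\ge\cos\theta$. Hence $\gamma\le\sin^2\theta$.

### C. Proof of Theorem 2

*Step 1: the instances.* Let $\emptyset\ne S\subsetneq\mathbb V$. Give the agents in $S$ the row $\cos\theta\,e_1^T+\sin\theta\,e_2^T$, and the other agents the row $e_1^T$. Every agent also holds $e_3^T,\dots,e_n^T$.

On the first two coordinates, $H$ has trace $m$ and determinant $|S|(m-|S|)\sin^2\theta$. Hence $\lambda_{\min}(H)\ge\psi(S)^2\sin^2\theta$. The instance lies in $\mathcal A_\kappa$ on the compact set

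$$\mathcal K=\{(S,\theta):\ \theta\in[-\pi,\pi],\ |\sin\theta|\ge\epsilon_S\},\qquad \epsilon_S=\frac1{\kappa\psi(S)}\le\frac1{\sqrt2}.$$

Each $H^i$ is a projector. Every gain of agent $i$ thus has the form $F_0\otimes(I-H^i)+F_1\otimes H^i$, with $F_0,F_1$ independent of $(S,\theta)$. This form is preserved by inversion and by products of factors that share the same $H^i$. In particular, $\bar F^{ij}$ has this form and is defined for every $\theta$. At $\theta=0$ it does not depend on $S$.

Let $n_S(p)$ count the steps of $p$ that lie in $\partial S$. The factors of $\bar F_p$ that belong to agents in $S$ form at most $1+n_S(p)/2$ consecutive runs. The product over one run is affine in $\cos2\theta$ and $\sin2\theta$. So $\bar F_p(\theta)$ is a trigonometric polynomial in $2\theta$ of degree at most $1+n_S(p)/2$.

*Step 2: there is no decay at $\theta=0$.* Let $\bar F$ be the block matrix $(\bar F^{ij})$ with zero diagonal blocks. Let $\bar G$ stack the matrices $(I-F^{ii})^{-1}G^iH^i$, and let $P$ extract $x^1$ from the state.

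On $\mathcal K$, Lemma 1(b) gives $\bar F^k\to0$, so the equilibrium for $b=Ax^*$ is $(I-\bar F)^{-1}\bar Gx^*$. Its first estimate is $x^*$ for every $x^*$, which means that

$$P\operatorname{adj}(I-\bar F)\,\bar G=\det(I-\bar F)\,I_n.$$

For fixed $S$, both sides are trigonometric polynomials that agree on an interval. They therefore agree at $\theta=0$, where $\bar Ge_2=0$. Hence $\bar F(0)$ has eigenvalue $1$, and for every $k\ge1$,

$$\sum_{|p|=k}\|\bar F_p(0)\|\ge\|\bar F(0)^k\|\ge1. \tag{9}$$

*Step 3: a Bernstein–Walsh type inequality.* For $0<\epsilon\le1/\sqrt2$, there is a probability measure $\varpi_\epsilon$ on $\{|\sin\theta|\ge\epsilon\}$ such that

$$\|\phi(0)\|\le e^{4\epsilon q}\int\|\phi(\theta)\|\,d\varpi_\epsilon(\theta) \tag{10}$$

for every matrix-valued trigonometric polynomial $\phi$ of degree at most $q$ in $2\theta$.

To see this, write $(\phi(\theta)+\phi(-\theta))/2=Q(\sin^2\theta)$, where $Q$ is a polynomial of degree at most $q$. The map

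$$u(\zeta)=\frac{1+\epsilon^2}{2}-\frac{1-\epsilon^2}{4}\big(\zeta+\zeta^{-1}\big)$$

sends the unit circle onto $[\epsilon^2,1]$, and sends $\zeta_0=(1-\epsilon)/(1+\epsilon)$ to $0$. The function $\zeta^qQ(u(\zeta))$ is a polynomial in $\zeta$. By Poisson's formula, $\zeta_0^q\|Q(0)\|$ is at most the Poisson average of $\|Q(u(\zeta))\|$ over the circle.

Let $\varpi_\epsilon$ be the law of $\pm\arcsin\sqrt{u(\zeta)}$, where $\zeta$ has the Poisson distribution on the circle associated with $\zeta_0$ and the sign is fair. Since $\ln(1/\zeta_0)\le2\epsilon/(1-\epsilon^2)\le4\epsilon$, (10) follows.

*Step 4: averaging over cuts.* Take an optimal $\chi$ in (4), and draw $S$ with probability $\chi_S\psi(S)/\Lambda$. The packing constraints give, for every walk,

$$\mathbf E[\epsilon_S\,n_S(p)]\le\frac{d(p)}{\kappa\Lambda}.$$

Define

$$a_k(S,\theta)=\sum_{|p|=k}e^{rd(p)}\|\bar F_p(\theta)\|,$$

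and suppose that $\rho=e^{r-2/(\kappa\Lambda)}>1$. Apply (10) to each $\bar F_p$, then Jensen's inequality, then (9) together with $d(p)\ge k$. This yields

$$\max_{\mathcal K}a_k\ \ge\ \mathbf E\int a_k\,d\varpi_{\epsilon_S}\ \ge\ e^{-4}\sum_{|p|=k}\|\bar F_p(0)\|\,\mathbf Ee^{rd(p)-2\epsilon_Sn_S(p)}\ \ge\ e^{-4}\rho^k.$$

*Step 5: a single bad instance.* The functions $a_k$ are continuous and satisfy $a_{k+k'}\le a_ka_{k'}$. Applying Step 4 to multiples of $k$ and taking roots gives $\max_{\mathcal K}a_k\ge\rho^k$.

The sets $\{a_{2^j}\ge\rho^{2^j}\}\subset\mathcal K$ are thus nonempty, compact and nested, so they have a common point. At that point $a_k$ grows exponentially along $k=2^j$. But Lemma 1(b) gives $a_k\le C'k\max_ed_e$ there, a contradiction.

### D. Proof of Lemma 2

*Step 1: the oscillator.* Put $\sigma=1/\kappa$ and $B(x,u)=(-u,Hx+\sigma u)$. In this proof, $|\cdot|$ is the Euclidean norm, and $\mathbb R^{2n}$ carries the Hilbert norm

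$$\|(x,u)\|^2=x^THx+\tfrac12|u|^2+\tfrac12|u+\sigma x|^2.$$

For $y=(x,u)$, direct computation gives

$$\langle By,y\rangle=\tfrac\sigma2\big(x^THx+|u|^2\big),\qquad \|By\|^2=u^THu+\tfrac12|Hx+\sigma u|^2+\tfrac12|Hx|^2.$$

We have $\|y\|^2\le x^THx+\frac32|u|^2+\sigma^2|x|^2$, $H\preceq mI$ and $\sigma\le1$. Consequently,

$$\langle By,y\rangle\ge\mu\|y\|^2,\qquad\|By\|^2\le4m\|y\|^2. \tag{11}$$

Under $\Theta$, the vector computed by the root is

$$g=g_{\ell-1}+B(y-y_{\ell-1})+\nu,\qquad \nu=\Big(0,\ \sum_v(4^\ell1_{v\in R}-1)H^v(x-x_{\ell-1})\Big).$$

Given $\ell$, the vector $\nu$ has mean zero, and it vanishes if $\ell=0$. By independence and $(H^v)^2\preceq H^v$, for $j\ge1$,

$$\mathbf E[\|\nu\|^2\mid\ell=j]\le4^j\|y-y_{j-1}\|^2. \tag{12}$$

*Step 2: the Lyapunov function.* Put $q_j=\pi_0+\dots+\pi_j$ and $\beta_j=\alpha_j/q_j$. By (7), $\alpha_j\le\pi_j$ and $\sum_j\alpha_j\le\sum_j\beta_j\le1$. Define

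$$f_j=\frac\eta{\alpha_j}\big[(g_j-By_j)-(g_{j-1}-By_{j-1})\big],\qquad w_j=y_j-(1-q_j)f_j,$$

$$V=\|\xi\|^2+\sum_j\beta_j\big(\|w_j\|^2+3\|f_j\|^2\big).$$

The change of variables $(y_j,g_j)_j\mapsto(w_j,f_j)_j$ is invertible, so $V$ is positive definite.

Mark updated values by $+$. The pair $(w_j,f_j)$ is unchanged for $j<\ell$. For $j\ge\ell$, we have $w_j^+=y-(1-q_j)f_j^+$, where $f_\ell^+=\eta\nu/\alpha_\ell$ and $f_j^+=0$ for $j>\ell$. Moreover,

$$\eta g=\eta By+\sum_{j<\ell}\alpha_jf_j+\eta\nu,\qquad \eta g_J=\eta By_J+\sum_j\alpha_jf_j. \tag{13}$$

*Step 3: the drift.* By (8), $\xi^+-\xi=\sum_j\alpha_j(y_j-y)-\eta g$. The event $j<\ell$ has probability $1-q_j$, so (13) gives

$$\mathbf E(\xi^+-\xi)=\sum_j\alpha_j(w_j-y)-\eta By.$$

Use the identity

$$\|\xi^+\|^2-\|\xi\|^2=2\langle\xi^+-\xi,y\rangle+\|\xi^+-y\|^2-\|\xi-y\|^2$$

together with (11) to obtain

$$\mathbf E\|\xi^+\|^2-\|\xi\|^2\le\sum_j\alpha_j\big(\|w_j\|^2-\|y\|^2-\|w_j-y\|^2\big)-2\eta\mu\|y\|^2-\|\xi-y\|^2+\mathbf E\|\xi^+-y\|^2. \tag{14}$$

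By (13), $y-\xi^+=\eta B(y-y_J)-\sum_{j\ge\ell}\alpha_jf_j+\eta\nu$. Hence

$$\mathbf E\|\xi^+-y\|^2\le8m\eta^2\|y-y_J\|^2+2\sum_j\alpha_j\|f_j\|^2+\eta^2\mathbf E\|\nu\|^2. \tag{15}$$

The $j$th summand of $V$ is refreshed with probability $q_j$. Since $\beta_j\pi_j\le\alpha_j$, its expected change is at most

$$\alpha_j\big(\|y\|^2-\|w_j\|^2-3\|f_j\|^2\big)+\frac{4\eta^2}{\alpha_j}\mathbf E[\|\nu\|^2\mid\ell=j]. \tag{16}$$

Put $\mathcal D=\sum_j\alpha_j(\|w_j-y\|^2+\|f_j\|^2)$. Combining (12) and (14)–(16), and using $\pi_j\le1/\alpha_j$, gives

$$\mathbf EV^+-V\le-2\eta\mu\|y\|^2-\|\xi-y\|^2-\mathcal D+8m\eta^2\|y-y_J\|^2+\sum_{j\ge1}\frac{5\eta^24^j}{\alpha_j}\|y-y_{j-1}\|^2.$$

Now $5\eta^24^j/\alpha_j=5\alpha_{j-1}/32$ and $8m\eta^2\le\alpha_J^2/8\le\alpha_J/8$. The last two terms therefore total at most $\frac14\sum_j\alpha_j\|y-y_j\|^2\le\mathcal D/2$, and so

$$\mathbf EV^+-V\le-2\eta\mu\|y\|^2-\|\xi-y\|^2-\mathcal D/2.$$

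Finally, $q_0\ge\alpha_0=8\eta$ implies

$$V\le4\|y\|^2+2\|\xi-y\|^2+\frac{3\mathcal D}{8\eta}.$$

Since $\eta\le1$ and $\mu\le1$, the last two displays give $\mathbf EV^+-V\le-(\eta\mu/2)V$.

### E. Proof of Theorem 3

*Step 1: the equilibrium.* In every packet, set $\xi=y_j=(x^*,0)$ and $g_j=0$. At levels $\ell\ge1$, set $h=0$. At level $0$, all weights $\omega_v^0$ equal $1$. There, let $h$ be the sum of $(A^v)^T(A^vx^*-b^v)$ over the agents already visited in depth-first order.

The total arriving at the root is $A^T(Ax^*-b)=0$. So these values form an equilibrium, and all its estimates equal $x^*$. The errors obey the same updates with each map replaced by its linear part.

*Step 2: the backward chain.* Take $X$, the packets $D_v^\ell,U_v^\ell$, and the estimates as registers. After expanding lines 3 and 6, each packet update is a convex combination of terms. Each term applies one of $I$, $\Psi_v^\ell$, $\Phi^\ell$, $\Phi^\ell\Psi_o^\ell$ to one register.

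This also holds for line 7. The unmodified term $D$ has weight

$$(1-4^{-\ell})\prod_{u\text{ child of }v}(1-\omega_u^\ell)=1-\omega_v^\ell$$

in $Y^\ell$, and line 7 removes exactly that term and renormalizes.

Choosing a term at random according to these weights defines a Markov chain on the registers. The sum in Lemma 1(a) is then a sum of expectations along this chain.

We claim that, started at $U_v^\ell$, the chain reaches $D_v^\ell$ having collected the maps $\Psi_u^\ell$ for a $4^{-\ell}$-sample of the subtree of $v$, conditioned to be nonempty. We argue by induction from the leaves.

Read line 6 backward. With probability $\omega_u^\ell$, the chain enters the subtree of the child $u$ and collects a nonempty sample of it. It then reaches $D_u^\ell$, whose update is the previous value of $Y^\ell$. With the remaining probability it passes directly to that previous value. Since $\omega_u^\ell$ is the probability that a sample of this subtree is nonempty, line 6 collects an unconditioned sample of it.

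Line 3 samples $v$ itself, and all these choices are independent. Line 7 conditions their union to be nonempty. This proves the claim.

The same argument at the root shows that successive excursions from $X$ to $X$ are independent, with matrices $\Theta_1,\Theta_2,\dots$ distributed as $\Theta$. An excursion has length

$$T=1+2\sum_{v\ne o}d_v\,1\{R\text{ meets the subtree of }v\}.$$

By (6) and (7), $T\le2c_0\le2\Gamma$ and $\mathbf ET\le2\sum_\ell\pi_\ell c_\ell=16\eta\Gamma$.

*Step 3: summation.* Put $r=\mu/(128\Gamma)$ and $\delta=\eta\mu/2$. Since $2rT\le1$,

$$\mathbf Ee^{2rT}\le1+4r\,\mathbf ET\le1+\delta.$$

Apply Lemma 2 repeatedly to each coordinate vector. This gives $\mathbf E\|\Theta_1\cdots\Theta_k\|^2\le C_1^2(1-\delta)^k$ for a constant $C_1$. By Cauchy–Schwarz,

$$\mathbf E\big[e^{r(T_1+\dots+T_k)}\|\Theta_1\cdots\Theta_k\|\big]\le C_1(1-\delta^2)^{k/2}.$$

The right side is summable in $k$.

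Every walk consists of an initial piece ending no later than the first visit to $X$, some complete excursions, and an incomplete final excursion. Each of the two end pieces has at most $2m+1$ steps, a bounded matrix, and length $O(\Gamma)$. So the sum in Lemma 1(a) is finite, which proves both the rate and convergence under total asynchrony.

On $\mathcal A_\kappa$, the following are polynomially bounded in $m,n,\kappa,\max_ed_e$:

- the numbers $1/\eta$ and $1/\delta$;
- the constants comparing $V$ with the squared Euclidean norm, and hence $C_1$;
- the number of registers and the norms of the end pieces.

Therefore so is $C$.

### F. Proof of Lemma 3

We have $\sum_\ell2^\ell\min\{1,4^{-\ell}s\}\le4\sqrt s$ and $\sum_{\ell\le J}2^\ell\le4\sqrt m$. By Cauchy–Schwarz,

$$\Gamma\le4(J+1)\Big(\sqrt m+\sum_{v\ne o}d_v\sqrt{s_v}\Big).$$

The singleton packing gives $\sqrt m\le2\Lambda$. It remains to find a spanning tree with $\sum_{v\ne o}d_v\sqrt{s_v}=O(\Lambda\log m)$. We follow the tree-embedding approach to buy-at-bulk design [20].

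Linear programming duality applied to (4) gives weights $u_e\ge0$ with

$$\sum_ed_eu_e=\Lambda,\qquad\sum_{e\in\partial S}u_e\ge\psi(S)\quad\text{for all }S.$$

We use the following result of [18], with Steiner points removed by [19]. For every metric on $m$ points, there is a random weighted tree on the same points whose distances dominate the metric, and exceed it in expectation by a factor $O(\log m)$ for each pair.

Apply this to the shortest-path metric of $(\mathbb G,d)$. Some realization $\mathcal T$ satisfies

$$\sum_{\{i,j\}\in\mathbb E}u_{ij}\operatorname{dist}_{\mathcal T}(i,j)=O(\Lambda\log m).$$

Root $\mathcal T$ at a centroid $o$. The set $S_a$ below each edge $a$ of $\mathcal T$ then has at most $m/2$ points. The left side above equals

$$\sum_a\operatorname{len}(a)\sum_{e\in\partial S_a}u_e\ \ge\ \sum_a\operatorname{len}(a)\sqrt{|S_a|/2}.$$

For each $a$, route $|S_a|$ units of flow from its lower end to its upper end along a shortest path in $\mathbb G$. The combined flow $f$ sends one unit from every other agent to $o$. By subadditivity of the square root, its cost $\sum_ed_e\sqrt{f_e}$, summed over directed links, is $O(\Lambda\log m)$.

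This cost is concave and nondecreasing. Its minimum over all nonnegative flows with these supplies is therefore attained at a vertex of the flow polyhedron. The support of a vertex is a forest, and it connects every agent to $o$, so it is a spanning tree of $\mathbb G$. The link above $v$ in this tree carries exactly $s_v$ units, which gives the required bound. ∎
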